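# A Short Proof of the Null Limit of a Distribution Free Conditional Independence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the conditional independence test of Cai, Li and Zhang. Their main theorem says that the test statistic, although computed from nonparametrically estimated Rosenblatt transforms, has a weighted chi-square null limit that does not depend on the distribution of the data. We give a short proof with the following features. (a) It does not expand the statistic and uses no U-statistic theory. The estimation error consists of four terms, all bounded by one second moment identity. (b) It keeps the original bandwidth range and allows kernels of any order. (c) It applies to any marginal estimators with uniform error $o_p(n^{-1/4})$, without sample splitting. We also show that boundary bias, which the original argument disregards, can make the limit fail, and we give a bandwidth condition that restores it.

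*Key words: Conditional independence, distribution free, Hilbert space, Rosenblatt transformation.*

## 1 Introduction

No test of
$$H_0: X\perp\!\!\!\perp Y\mid Z$$
has nontrivial power while keeping its level over all continuous null distributions (Shah and Peters, 2020). A useful test must estimate how $X$ and $Y$ depend on $Z$, and the main work in justifying it is to control the resulting error.

Several tests start from the transforms $U=F_{X\mid Z}(X\mid Z)$, $V=F_{Y\mid Z}(Y\mid Z)$ and $W=F_Z(Z)$ of Rosenblatt (1952); see Song (2009) and Bergsma (2011). Cai, Li and Zhang (2022), henceforth CLZ, measured the mutual dependence of $U,V,W$ with the kernel $e^{-|t|}$. Their Theorem 2 states that estimating the transforms leaves the null limit unchanged, even without undersmoothing. Their proof, the only one we know, expands the statistic to third order and treats more than a dozen remainders, largely as degenerate U-statistics. It also expands $e^{-|t|}$ across the corner at zero, a step that needs further justification.

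A simpler strategy is known for related statistics. Shah and Peters (2020) split a product of estimated residuals into an oracle term, two cross terms and a product of errors. They controlled the cross terms by conditioning and the last term by the Cauchy–Schwarz inequality. Petersen and Hansen (2021) applied this scheme to finitely many Lipschitz functions of $U$ and $V$. Lundborg, Shah and Peters (2022) carried it over to Hilbert spaces, and Bergen, Sejdinovic and Didelez (2026) used it with kernel features. Zhang et al. (2024) proved an oracle property for a generalization of the CLZ index, but they estimated conditional mean embeddings with cross-fitting. These results do not yield the theorem of CLZ. The feature map of $e^{-|t|}$ is only Hölder continuous of order $1/2$. Errors of size $\delta$ in the transforms therefore give a Cauchy–Schwarz bound of order $n^{1/2}\delta$, which diverges at nonparametric rates.

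In this paper we keep the decomposition and the conditioning of Shah and Peters, and replace the Cauchy–Schwarz step by one observation. Increments of the feature map over two short intervals are nearly orthogonal unless the intervals overlap, and intervals attached to independent uniform points rarely overlap. The bound improves to $n^{1/2}\delta^2$. For the kernel estimator, this tends to zero precisely under the bandwidth condition of CLZ.

Section 2 states this observation and the limit theorem. Section 3 treats random vectors and boundary effects, and Section 4 contains closing remarks. Proofs are collected in Section 5. The proof of the main theorem is complete in Sections 5.1–5.3.

## 2 Methodology

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of a triple of real random variables. As in CLZ, we assume throughout that $F_Z$, $F_{X\mid Z}(\cdot\mid z)$ and $F_{Y\mid Z}(\cdot\mid z)$ are continuous. Write $\mathbf X,\mathbf Y,\mathbf Z$ for the three samples and $E_{\mathbf Z}$ for expectation given $\mathbf Z$. The letters $c$ and $C$ denote positive constants that may change from line to line.

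Under $H_0$, the samples $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$. By the probability integral transform, $U_1,\dots,U_n,V_1,\dots,V_n$ are then independent and uniform on $[0,1]$ given $\mathbf Z$. In particular, the triples $(U_i,V_i,W_i)$ are independent and uniform on $[0,1]^3$.

### 2.1 The statistic and its feature map

Let $\widehat U_i,\widehat V_i$ be estimates of $U_i,V_i$, and let $\widehat W_i=n^{-1}\sum_k 1(Z_k\le Z_i)$. The statistic of CLZ is
$$
\widehat\rho=c_0n^{-2}\sum_{i,j}S(\widehat U_i,\widehat U_j)\,S(\widehat V_i,\widehat V_j)\,e^{-|\widehat W_i-\widehat W_j|},\tag{1}
$$
where $c_0=(13e^{-3}-40e^{-2}+13e^{-1})^{-1}$ and
$$S(x,y)=e^{-|x-y|}+e^{-x}+e^{x-1}+e^{-y}+e^{y-1}+2e^{-1}-4.$$
Denote by $\widetilde\rho$ the same expression evaluated at the true $(U_i,V_i,W_i)$.

As is usual for kernel dependence measures (Gretton et al., 2005), we write the kernels as inner products. Let $\psi(x)\in L^2(\mathbb R)$ be the function $s\mapsto\sqrt2\,e^{s-x}1(s\le x)$, so that
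$$\langle\psi(x),\psi(y)\rangle=e^{-|x-y|}.$$
Put $\bar\psi=\int_0^1\psi(u)\,du$ and $\phi(x)=\psi(x)-\bar\psi$. Then $\|\phi(x)\|\le2$ and $E\phi(U)=0$. Direct integration gives $\|\bar\psi\|^2=2e^{-1}$ and
$$\langle\psi(x),\bar\psi\rangle=2-e^{-x}-e^{x-1}+\kappa(x),\qquad \kappa(x)=2\cosh\{\operatorname{dist}(x,[0,1])\}-2 .$$
Hence, for all real $x$ and $y$,
$$
S(x,y)=\langle\phi(x),\phi(y)\rangle+\kappa(x)+\kappa(y).\tag{2}
$$
The function $\kappa$ vanishes on $[0,1]$. It matters only because smoothing kernels that take negative values can produce estimates outside that interval.

The following proposition is the key estimate.

**Proposition 1.** *Let $\xi,\xi'$ be independent and uniform on $[0,1]$. Let $\widehat\xi,\widehat\xi'$ be any random variables with $|\widehat\xi-\xi|\le\delta$ and $|\widehat\xi'-\xi'|\le\delta'$, where $\delta,\delta'$ are constants. Then $D=\psi(\widehat\xi)-\psi(\xi)$ and $D'=\psi(\widehat\xi')-\psi(\xi')$ satisfy*
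$$\|D\|^2\le2\delta,\qquad E|\langle D,D'\rangle|\le9\delta\delta'.$$

The variables $\widehat\xi$ and $\widehat\xi'$ may depend on each other and on $(\xi,\xi')$ in any way. This is why no sample splitting is needed.

### 2.2 Asymptotic properties

We first state the limit for general estimators. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the integral operator on $L^2([0,1]^3)$ with kernel
$$H(u,v,w;u',v',w')=S(u,u')S(v,v')e^{-|w-w'|}.$$

**Theorem 1.** *Suppose that each $\widehat U_i$ is a function of $(\mathbf X,\mathbf Z)$, each $\widehat V_i$ is a function of $(\mathbf Y,\mathbf Z)$, and*
$$\max_i\big(|\widehat U_i-U_i|+|\widehat V_i-V_i|\big)=o_p(n^{-1/4}).$$
*Under $H_0$, we have $n(\widehat\rho-\widetilde\rho)=o_p(1)$ and*
$$
n\widehat\rho\ \xrightarrow{d}\ c_0\sum_{j=1}^\infty\lambda_j\chi_j^2(1),\tag{3}
$$
*where the $\chi^2_j(1)$ are independent chi-square variables with one degree of freedom.*

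CLZ use kernel smoothing. With $K_h(t)=K(t/h)/h$, their estimate is
$$
\widehat U_i=\frac{n^{-1}\sum_kK_h(Z_i-Z_k)1(X_k\le X_i)}{n^{-1}\sum_kK_h(Z_i-Z_k)},\tag{4}
$$
and $\widehat V_i$ is defined in the same way from $\mathbf Y$. A ratio with zero denominator is set to zero. Below, $F$ stands for either $F_{X\mid Z}$ or $F_{Y\mid Z}$. Their assumptions are as follows.

*Condition 1.* $K$ is symmetric and Lipschitz, with $\int K=1$. Its moments of orders $1,\dots,m-1$ vanish, and its $m$th moment exists and is nonzero.

*Condition 2.* $nh^2/\log^2n\to\infty$ and $nh^{4m}\to0$.

*Condition 3.* $Z$ has a density $f$ that is bounded away from zero and infinity on its support $\mathcal Z$.

*Condition 4.* The functions $f$ and $F(x\mid\cdot)f$ have locally Lipschitz derivatives of order $m-1$.

We read Condition 4 as the proof of CLZ does. It holds on a two-sided neighborhood of each $z\in\mathcal Z$, with radius and Lipschitz constant independent of $x$ and $z$. Its only role is to control the smoothing bias. Define
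$$f_h(z)=\int K_h(z-t)f(t)\,dt,\qquad N_h(x,z)=\int K_h(z-t)F(x\mid t)f(t)\,dt.$$
We check in Section 5.3 that the conditions imply, for small $h$,
$$
\inf_{z\in\mathcal Z}f_h(z)\ge c,\qquad \sup_{x\in\mathbb R,\,z\in\mathcal Z}|N_h(x,z)-F(x\mid z)f_h(z)|\le Ch^m.\tag{5}
$$
The second bound is the one that CLZ draw from Condition 4 in their proof.

**Theorem 2** (Theorem 2 of CLZ). *Suppose that Conditions 1–4 hold, or merely that Conditions 1–3 and (5) hold. Under $H_0$, the statistic (1) computed from the estimates (4) satisfies (3).*

The weaker form of the hypothesis is included for a reason. The two-sided reading ignores the edge of $\mathcal Z$, where a density that is bounded below must jump, so it cannot hold literally at every point. By contrast, (5) can hold exactly. It does so, for example, when $Z$ is uniform on $[0,1]$, $K$ is triangular, and the conditional laws are smooth in $z$ and constant near the endpoints. The other natural reading, with one-sided smoothness at the endpoints, is examined in Section 3.2.

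## 3 Extensions

### 3.1 Multivariate continuous data

Let $X,Y,Z$ have dimensions $p,q,r$. Let $\mathbf u,\mathbf v,\mathbf w$ be the coordinate-by-coordinate Rosenblatt transforms of $X$ given $Z$, of $Y$ given $Z$, and of $Z$. Assume that all the conditional distribution functions involved are continuous. Let $S_p$ be the kernel $e^{-\|\mathbf u-\mathbf u'\|_1}$ on $\mathbb R^p$, doubly centered with respect to the uniform law on $[0,1]^p$. The multivariate statistic of CLZ is
$$\widehat\rho=n^{-2}\sum_{i,j}S_p(\widehat{\mathbf u}_i,\widehat{\mathbf u}_j)S_q(\widehat{\mathbf v}_i,\widehat{\mathbf v}_j)e^{-\|\widehat{\mathbf w}_i-\widehat{\mathbf w}_j\|_1}.$$

**Theorem 3.** *Suppose that $\widehat{\mathbf u}_i$, $\widehat{\mathbf v}_i$ and $\widehat{\mathbf w}_i$ are functions of $(\mathbf X,\mathbf Z)$, $(\mathbf Y,\mathbf Z)$ and $\mathbf Z$, with maximal errors $o_p(n^{-1/4})$, $o_p(n^{-1/4})$ and $o_p(1)$, respectively. Under $H_0$, (3) holds with $c_0=1$ and with the eigenvalues of $S_p(\mathbf u,\mathbf u')S_q(\mathbf v,\mathbf v')e^{-\|\mathbf w-\mathbf w'\|_1}$ on $L^2([0,1]^{p+q+r})$.*

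### 3.2 Boundary effects

We return to univariate data. Within distance $h$ of an endpoint of $\mathcal Z$, the bias of (4) is generally of order $h$. The biases of $\widehat U_i$ and $\widehat V_i$ occur at the same observations, so they can imitate conditional dependence.

**Theorem 4.** *Let $\mathcal Z=[0,1]$. Suppose that $H_0$ and Conditions 1–3 hold, and that Condition 4 holds on $[0,1]$ only, uniformly in $x$.*

*(1) If $nh^6\to0$ and $\int_{-\infty}^tK>0$ for every $t\ge0$, then (3) holds.*

*(2) There is an example with $K\ge0$ and $m=2$ in which $n\widehat\rho\to\infty$ in probability whenever $nh^6\to\infty$.*

Part (1) covers nonnegative kernels with the usual bandwidth $h\asymp n^{-1/5}$. Part (2) applies to $h=n^{-1/7}$, which satisfies Condition 2. Theorem 2 would therefore be false under the one-sided reading. Some exclusion of boundary bias is necessary for the full bandwidth range, whatever proof is used.

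## 4 Discussions

The null limit rests on two facts. Given $\mathbf Z$, the errors made in estimating $U$ are independent of those made in estimating $V$. Also, the feature errors at two different observations are nearly orthogonal on average. The smoother enters only through its uniform error $\delta\asymp h^m+\{\log n/(nh)\}^{1/2}$, and the two halves of Condition 2 say exactly that $n\delta^4\to0$. Conditional independence is essential to the argument, which does not address the limits under alternatives.

## 5 Technical Proofs

### 5.1 Proof of Proposition 1

We have $\|D\|^2=2-2e^{-|\widehat\xi-\xi|}\le2\delta$. For a function $g$, put
$$\Delta g=g(\widehat\xi-\widehat\xi')-g(\widehat\xi-\xi')-g(\xi-\widehat\xi')+g(\xi-\xi').$$
Write $e^{-|t|}=g_1(t)-g_2(t)$ with $g_2(t)=|t|$. Then $\langle D,D'\rangle=\Delta g_1-\Delta g_2$.

The function $g_1(t)=e^{-|t|}+|t|$ is twice continuously differentiable, with $g_1''(t)=e^{-|t|}\in(0,1]$. Hence $|\Delta g_1|\le\delta\delta'$.

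Let $I$ be the interval between $\xi$ and $\widehat\xi$, and $I'$ the interval between $\xi'$ and $\widehat\xi'$. The function $s\mapsto|s-\widehat\xi'|-|s-\xi'|$ has slope $\pm2$ on $I'$ and slope zero elsewhere, so $|\Delta g_2|=2|I\cap I'|$. Assume without loss of generality that $\delta\le\delta'$. Then
$$|I\cap I'|\le\delta\,1(|\xi-\xi'|\le2\delta'),$$
and the event on the right has probability at most $4\delta'$. Thus $E|\Delta g_2|\le8\delta\delta'$. ∎

### 5.2 Proof of Theorem 1

Choose constants $\delta=\delta_n\in(0,1]$ with $n\delta^4\to0$ such that, with probability tending to one, all the errors $|\widehat U_i-U_i|$ and $|\widehat V_i-V_i|$ are at most $\delta$. Reset any estimate whose error exceeds $\delta$ to the true value. This changes $\widehat\rho$ with probability tending to zero, and each estimate remains a function of the same samples. We may therefore assume that all these errors are at most $\delta$.

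*Step 1: representation.* To accommodate $\kappa$, embed $L^2(\mathbb R)$ in $L^2(\mathbb R)\oplus\mathbb R^2$, and let $J$ be the isometry that exchanges the two added coordinates. Put
$$\Phi(x)=\big(\phi(x),\ \kappa(x)/\delta,\ \delta\big).$$
Then (2) reads $S(x,y)=\langle\Phi(x),J\Phi(y)\rangle$. If all estimates lie in $[0,1]$, one may simply take $\Phi=\phi$ and omit $J$. Define
$$
\widehat T=n^{-1/2}\sum_i\Phi(\widehat U_i)\otimes\Phi(\widehat V_i)\otimes\psi(\widehat W_i),\qquad
T=n^{-1/2}\sum_i\phi(U_i)\otimes\phi(V_i)\otimes\psi(W_i).
$$
The isometry $\mathbb J=J\otimes J\otimes\mathrm{Id}$ fixes $T$, and
$$n\widehat\rho=c_0\langle\widehat T,\mathbb J\widehat T\rangle,\qquad n\widetilde\rho=c_0\|T\|^2.$$
Hence $n|\widehat\rho-\widetilde\rho|\le c_0\|\widehat T-T\|(2\|T\|+\|\widehat T-T\|)$. It suffices to prove $\|\widehat T-T\|=o_p(1)$ and to find the limit of $\|T\|^2$.

*Step 2: the estimation error.* Put $a_i=\Phi(\widehat U_i)-\phi(U_i)$ and $b_i=\Phi(\widehat V_i)-\phi(V_i)$. Then $\widehat T-T=R_1+R_2+R_3+R_4$, where
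$$
\begin{aligned}
R_1&=n^{-1/2}\sum_i a_i\otimes\phi(V_i)\otimes\psi(\widehat W_i),\\
R_2&=n^{-1/2}\sum_i \phi(U_i)\otimes b_i\otimes\psi(\widehat W_i),\\
R_3&=n^{-1/2}\sum_i \phi(U_i)\otimes\phi(V_i)\otimes\{\psi(\widehat W_i)-\psi(W_i)\},\\
R_4&=n^{-1/2}\sum_i a_i\otimes b_i\otimes\psi(\widehat W_i).
\end{aligned}
$$
The first coordinate of $a_i$ is $\psi(\widehat U_i)-\psi(U_i)$. The other two lie in $[0,2\delta]$, because $\kappa(\widehat U_i)\le2\cosh\delta-2\le2\delta^2$. Proposition 1, applied given $\mathbf Z$, yields
$$
E_{\mathbf Z}\|a_i\|^2\le C\delta,\qquad E_{\mathbf Z}|\langle a_i,a_j\rangle|\le C\delta^2\quad(i\ne j).\tag{6}
$$
The same bounds hold for the $b_i$.

Each $R_k$ has the form $n^{-1/2}\sum_i\alpha_i\otimes\beta_i\otimes\gamma_i$, where $\alpha_i$, $\beta_i$ and $\gamma_i$ are bounded functions of $(\mathbf X,\mathbf Z)$, $(\mathbf Y,\mathbf Z)$ and $\mathbf Z$, respectively. Since $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$,
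$$
E_{\mathbf Z}\|R_k\|^2=n^{-1}\sum_{i,j}E_{\mathbf Z}\langle\alpha_i,\alpha_j\rangle\;E_{\mathbf Z}\langle\beta_i,\beta_j\rangle\;\langle\gamma_i,\gamma_j\rangle.\tag{7}
$$
Given $\mathbf Z$, the $\phi(U_i)$ are independent and centered, and so are the $\phi(V_i)$. For $k=1,2,3$, only the diagonal of (7) therefore survives:
$$E_{\mathbf Z}\big(\|R_1\|^2+\|R_2\|^2+\|R_3\|^2\big)\le C\delta+C\max_i|\widehat W_i-W_i|.$$
The right side tends to zero almost surely by the Glivenko–Cantelli theorem. For $k=4$, inserting (6) into (7) gives
$$E_{\mathbf Z}\|R_4\|^2\le C(\delta^2+n\delta^4)\to0.$$
The conditional Markov inequality now shows that $\|\widehat T-T\|=o_p(1)$.

*Step 3: the limit.* For independent, identically distributed, centered and square integrable elements of a separable Hilbert space, $n^{-1/2}$ times their sum converges in distribution to a centered Gaussian element with the same covariance operator (Bosq, 2000, Theorem 2.7). Thus $T$ converges to such an element $G$. Diagonalizing the covariance operator shows that $\|G\|^2$ is a sum of independent $\chi^2(1)$ variables weighted by its eigenvalues.

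To identify them, put $\eta(u,v,w)=\phi(u)\otimes\phi(v)\otimes\psi(w)$ and $Lx=\langle x,\eta(\cdot)\rangle\in L^2([0,1]^3)$. The covariance operator is $L^*L$. By (2), $LL^*$ is the integral operator with kernel $H$. These two operators have the same nonzero eigenvalues, with multiplicities, which proves (3). ∎

### 5.3 Proof of Theorem 2

We only need to verify the rate in Theorem 1.

*Bias.* We first derive (5) from the conditions. Let $g$ be $f$ or $F(x\mid\cdot)f$, and let $P$ be its Taylor polynomial of degree $m-1$ at $z\in\mathcal Z$. Condition 4 gives $|g(z+t)-P(t)|\le C|t|^m$ for $t$ in a fixed interval around zero. Since $g$ is bounded, $P$ is bounded on that interval, and so its coefficients are bounded uniformly in $x$ and $z$. The inequality therefore extends to all $t$ with a larger $C$. Integrating against $K_h$ and using Condition 1, we obtain
$$\Big|\int K_h(z-t)g(t)\,dt-g(z)\Big|\le Ch^m.$$
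Together with Condition 3, this gives (5).

*Fluctuation.* Put $\epsilon_n=\{\log n/(nh)\}^{1/2}$, which tends to zero. The kernel $K$ is bounded, being Lipschitz and integrable. Given $(X_i,Z_i)$, the summands with $k\ne i$ in the numerator of (4) are independent and have mean $N_h(X_i,Z_i)$. Their absolute values and variances are at most $C/h$.

Bernstein's inequality shows that, for $0<t\le1$, their average deviates from its mean by more than $t$ with probability at most $2\exp(-cnht^2)$. This is at most $2n^{-2}$ when $t$ is a large multiple of $\epsilon_n$. Including the term $k=i$ changes the average by $O\{(nh)^{-1}\}=o(\epsilon_n)$. The same argument applies to the denominator, with mean $f_h(Z_i)$.

Take a union bound over $i$, and use $f_h\ge c$ and $|N_h|\le C$. With probability tending to one,
$$
\max_i\left|\widehat U_i-\frac{N_h(X_i,Z_i)}{f_h(Z_i)}\right|\le C\epsilon_n,\tag{8}
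$$
and likewise for the $\widehat V_i$. By (5), the maximal error is $O_p(h^m+\epsilon_n)$. Condition 2 states that $nh^{4m}\to0$ and $n\epsilon_n^4\to0$. The error is thus $o_p(n^{-1/4})$, and Theorem 1 applies. ∎

### 5.4 Proof of Theorem 3

Given $\mathbf Z$, the $\mathbf u_i$ and $\mathbf v_i$ are independent and uniform on their cubes, and $\mathbf w$ is uniform on $[0,1]^r$ (Rosenblatt, 1952). Replace $\psi$ by $\Psi(\mathbf u)=\psi(u_1)\otimes\cdots\otimes\psi(u_p)$, and similarly in dimensions $q$ and $r$. The centered version of $\Psi$ represents $S_p$ exactly, so no added coordinates are needed.

As before, we may assume that all coordinate errors of $\widehat{\mathbf u}_i$ and $\widehat{\mathbf v}_i$ are at most $\delta$. Then $a_i=\Psi(\widehat{\mathbf u}_i)-\Psi(\mathbf u_i)$ has $\|a_i\|^2\le2p\delta$. Changing one coordinate at a time gives $a_i=\sum_{k=1}^pa_{ik}$. Here $a_{ik}$ is a tensor product with the factor $\psi(\widehat u_{ik})-\psi(u_{ik})$ in position $k$ and values of $\psi$ elsewhere.

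For $i\ne j$, Proposition 1 gives $E_{\mathbf Z}|\langle a_{ik},a_{jk}\rangle|\le9\delta^2$. For $k\ne l$ we have $|\langle a_{ik},a_{jl}\rangle|\le\delta^2$, because $|\langle\psi(x')-\psi(x),\psi(y)\rangle|\le|x'-x|$. Hence (6) holds for the $a_i$, and likewise for the $b_i$. The rest of Section 5.2 applies, with the assumption on $\widehat{\mathbf w}_i$ in place of the Glivenko–Cantelli theorem. ∎

### 5.5 Proof of Theorem 4

(1) Symmetry of $K$ forces $m\ge2$. As in Section 5.3, $f$ and $F(x\mid\cdot)f$ have first order expansions within $[0,1]$, with uniformly bounded slopes and uniformly quadratic remainders. Put $d(z)=\min(z,1-z)$. Uniformly on $[0,1]$,
$$f_h(z)=f(z)\int_{-\infty}^{d(z)/h}K+o(1).$$
The function $t\mapsto\int_{-\infty}^tK$ is continuous and positive on $[0,\infty)$ and tends to one. Hence $f_h\ge c$, and (8) holds.

The function $t\mapsto\{F(x\mid t)-F(x\mid z)\}f(t)$ vanishes at $z$, and $\int vK(v)\,dv=0$. Therefore
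$$|N_h(x,z)-F(x\mid z)f_h(z)|\le C\big[h^2+h\,\tau\{d(z)/h\}\big],\qquad \tau(s)=\int_{|v|>s}|vK(v)|\,dv.$$
Here $\tau$ is bounded and $\int_0^\infty\tau=\int v^2|K(v)|\,dv<\infty$, so $E\tau^2\{d(Z)/h\}=O(h)$.

Put $\nu=h^2+\epsilon_n$ and $\delta_i=C[\nu+h\tau\{d(Z_i)/h\}]$ with $C$ large. With probability tending to one, both errors at observation $i$ are at most $\delta_i$ for every $i$. Moreover,
$$\nu\le\delta_i\le C\nu^{1/2},\qquad E\delta_i^2=O(\nu^2+h^3)=o(n^{-1/2}).$$

Repeat Section 5.2 with the threshold $\delta_i$ at observation $i$, and with $\nu$ in place of $\delta$ in $\Phi$. The added coordinates of $a_i$ are at most $C\,1(U_i\notin[\delta_i,1-\delta_i])$ and $\delta_i$. The $\delta_i$ are functions of $\mathbf Z$, so Proposition 1 turns (6) into
$$E_{\mathbf Z}\|a_i\|^2\le C\delta_i,\qquad E_{\mathbf Z}|\langle a_i,a_j\rangle|\le C\delta_i\delta_j\quad(i\ne j).$$
The terms $R_1,R_2,R_3$ are negligible as before, and (7) gives
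$$E_{\mathbf Z}\|R_4\|^2\le C\nu+Cn^{-1}\Big(\sum_i\delta_i^2\Big)^2=o_p(1).$$

(2) Let $Z$ be uniform on $[0,1]$, let $K(v)=\max(1-|v|,0)$, and put $\omega(x)=x(1-x)$. Given $Z=z$, let $X$ and $Y$ be independent, each with distribution function $x+z\omega(x)$ on $[0,1]$. For $h<1/2$ we have $f_h\ge1/2$ and
$$\frac{N_h(x,z)}{f_h(z)}-F(x\mid z)=B(z)\omega(x),\qquad B(z)=\frac{\int_0^1K_h(z-t)(t-z)\,dt}{f_h(z)}.$$
The function $B$ vanishes on $[h,1-h]$ and satisfies $|B|\le h$. Rescaling near the endpoints gives $EB^2(Z)=c_1h^3$ for a constant $c_1>0$. By (8), uniformly in $i$,
$$
\widehat U_i-U_i=B(Z_i)\omega(X_i)+O_p(\epsilon_n),\qquad \widehat V_i-V_i=B(Z_i)\omega(Y_i)+O_p(\epsilon_n).\tag{9}
$$

All estimates lie in $[0,1]$, so we take $\Phi=\phi$ and have $n\widehat\rho=c_0\|\widehat T\|^2$. The bounds on $R_1,R_2,R_3$ require only $\delta\to0$. Hence $\widehat T=R_4+O_p(1)$.

Project $R_4$ on the unit vector $\psi(0)\otimes\psi(0)\otimes\psi(0)$ and apply the mean value theorem to $e^{-x}$. For some $\theta_i\in[e^{-3},1]$,
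$$\|R_4\|\ge n^{-1/2}\sum_i\theta_i(\widehat U_i-U_i)(\widehat V_i-V_i).$$
By (9) and $E|B(Z)|=O(h^2)$, the right side is at least
$$e^{-3}n^{-1/2}\sum_iB^2(Z_i)\omega(X_i)\omega(Y_i)-O_p\{n^{1/2}(\epsilon_nh^2+\epsilon_n^2)\}.$$
Since $E\{\omega(X)\mid Z\}=E\{\omega(Y)\mid Z\}=1/6$, the sum has mean $c_1nh^3/36$. Its variance is $O(nh^5)$, so it equals its mean times $1+o_p(1)$. If $nh^6\to\infty$, then $\epsilon_n^2=o(h^3)$ and the subtracted term is $o_p(n^{1/2}h^3)$. Consequently $n\widehat\rho\ge c\,nh^6$ with probability tending to one. ∎
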